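# On Learning Multi-index Models with Gradient Flow beyond Gaussian Data: a Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bietti, Bruna and Pillaud-Vivien proved that a two-timescale gradient flow learns multi-index models on Gaussian inputs, in a time set by the leap exponent $s^*$ of the link. They asked whether this holds for other distributions. We answer the question for polynomial links, and the answer depends on the dimension $r$ of the learned subspace. For every isotropic log-concave law on $\mathbb R^d$ and most hidden subspaces, the flow converges from a random initialization in time $O((d/r)^{s^*-1}\log d)$ at width $r=\sqrt d\,\mathrm{polylog}\,d$. The exponent $1/2$ is optimal: for each $c>0$, there are a link and a nearly Gaussian log-concave law for which the flow is trapped forever at all widths $r\le d^{1/2-c}$. When the coordinates are independent or weakly dependent and the hidden subspace is delocalized, a polylogarithmic width suffices. The corrections to the central limit theorem can far exceed the Gaussian signal, so we do not compare with the Gaussian flow. We bound the failure of Stein's identity by a small multiple of the true signal.

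## 1. Introduction

### 1.1. Background

A multi-index model is a function $y=f(W_*^\top x)$, where $W_*\in\mathbb R^{d\times q}$ has orthonormal columns and $q\ll d$. These models are the standard test of whether gradient methods discover features. For Gaussian $x$, the cost of this discovery is read from the Hermite expansion of $f$, through the information exponent [BGJ21] and the leap exponent [ABM23].

Bietti, Bruna and Pillaud-Vivien [BBP23] treated general links by fitting the link optimally at each instant, while a subspace follows the gradient flow of the resulting loss. The correlation with $W_*$ then grows monotonically, and the flow converges in time $O(d^{s^*-1}\vee\log d)$. Their proof rests on an exact Gaussian semigroup, and their conclusion asks whether the dynamics remain benign for other data.

Low-dimensional projections of many laws are nearly Gaussian, but this does not settle the question. Near a saddle the Gaussian flow progresses at rate $d^{1-s^*}$, whereas the moments of a projection differ from the Gaussian ones by $d^{-1/2}$ or $d^{-1}$, whatever the value of $s^*$.

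### 1.2. Going beyond Gaussian inputs

Fix $D\ge2$ and a polynomial $f:\mathbb R^q\to\mathbb R$ of degree at most $D$. We assume that $f$ has intrinsic dimension $q$, meaning that $\partial_af\ne0$ for all $a\neq0$. The input $x\in\mathbb R^d$ is isotropic (centered, with identity covariance) and has moments of order $2D$.

Let $\mathcal P_k$ denote the polynomials of degree at most $k$ on $\mathbb R^r$. For $W\in\mathbb R^{d\times r}$ with orthonormal columns, put $z=W^\top x$ and
$$L(W)=\min_{p\in\mathcal P_D}\tfrac12\,\mathbb E\,(y-p(z))^2 .$$
We call $r$ the *width*. For Gaussian inputs $\mathbb E[y\mid z]\in\mathcal P_D$, so $L$ is exactly the loss of [BBP23].

The loss is smooth wherever the Gram matrix of $\mathcal P_D$ under the law of $z$ is invertible. Write $p$ for the optimal link and $\rho=y-p(z)$ for the residual. We study the Grassmannian gradient flow
$$\dot W=\mathbb E\big[\rho\,x\,\nabla p(z)^\top\big],\qquad W_0\text{ uniformly distributed}.\tag{1}$$

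### 1.3. Gradient representation

Write $\Theta=W_*$, $u=\Theta^\top x$, $P=WW^\top$ and $P_\perp=I-P$. Equip $\mathcal P_{D-1}$ with the norm $\|\varphi\|^2=\mathbb E\varphi(z)^2$. Define linear maps $F:\mathcal P_{D-1}\to\mathbb R^q$ and $J:\mathcal P_{D-1}\to\mathbb R^d$ by
$$F\varphi=\mathbb E[\nabla f(u)\,\varphi(z)],\qquad J\varphi=\mathbb E[(\rho x-\nabla\rho)\,\varphi(z)].$$
We call $J$ the *Stein defect*. It vanishes for Gaussian inputs.

**Proposition 1.1.** *With $V=\Theta F+J$, the flow (1) reads $\dot W=P_\perp VV^\top W$.*

*Proof.* Since $\nabla\rho=\Theta\nabla f-W\nabla p$, we have $V\varphi=\mathbb E[(\rho x+W\nabla p)\varphi]$. The normal equations give $\mathbb E[\rho z\varphi]=0$. Hence $P_\perp V\varphi=\mathbb E[\rho x\varphi]$ and $W^\top V\varphi=\mathbb E[\nabla p\,\varphi]$. To conclude, expand $\nabla p$ in an orthonormal basis of $\mathcal P_{D-1}$. ∎

### 1.4. Main Results

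**First main result: width restores convergence.**

**Theorem 1.2** (informal version of Corollary 3.2(i)). *For every isotropic log-concave law and most $W_*$, the flow of width $r=\sqrt d\,\mathrm{polylog}\,d$ recovers $W_*$ in time $O((d/r)^{s^*-1}\log d)$. Here $s^*$ is the Gaussian leap exponent of $f$.*

**Second main result: this width is needed.**

**Theorem 1.3** (informal version of Theorem 4.1). *Let $s\ge6$ be even and let $f$ be the Hermite polynomial $\mathrm{He}_s$. There is an isotropic log-concave law, with density everywhere within 1% of the Gaussian density, for which the flow fails at every width $r=o(d^{1/2-1/s})$. It does so for every $W_*$, with probability tending to one.*

For Gaussian inputs the minimal width $r=q$ suffices. Over the class of log-concave inputs and polynomial links, the critical width is thus $d^{1/2+o(1)}$.

**Third main result: weak dependence needs almost no width.**

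**Theorem 1.4** (informal version of Corollary 3.2(ii)). *If the coordinates of $x$ are independent or weakly dependent and $W_*$ is delocalized, the same time bound holds at width $r=\mathrm{polylog}\,d$.*

Both positive results follow from Theorem 3.1. Its key estimate, Proposition 3.6, shows that $J$ is small relative to the signal $P_\perp\Theta F$, however weak that signal is.

### 1.5. Further Related Works

Monotone single neurons can be learned under broad distributional assumptions [YS20]. The closest earlier work is that of Bruna, Pillaud-Vivien and Zweig [BPZ23], on single-index models with a known link. They treat rotation-invariant laws with constant success probability, and nearly Gaussian laws for exponents at most two.

For product laws, Gheissari and Jagannath [GJ26] prove universality of the scaling limits of SGD. Young [You26] proves convergence for a single neuron of exponent one and leaves higher exponents open. These three works analyze online SGD, whereas we analyze the population flow.

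Higher exponents are understood when an exact harmonic analysis is available: for Gaussian inputs [DLB25], rotation-invariant inputs [LM26], and sparse functions on the hypercube [ABM23]. We know of no earlier convergence theorem for a gradient method at arbitrary leap without such a structure.

### 1.6. Roadmap through the Article

Section 2 introduces the assumption on the inputs. Section 3 derives convergence from estimates proved in the appendices. Section 4 builds the counterexample and can be read on its own.

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. We set $M=\Theta^\top W$, $G=MM^\top$ and $M^+=M^\top G^{-1}$. The standard Gaussian measure is $\gamma$. Unless stated otherwise, constants $c,C$ depend only on $(f,D)$.

## 2. Preliminaries

### 2.1. Cumulants

Let $\kappa_k$ be the $k$-th cumulant tensor of $x$, and let $\psi(\omega)=\sum_k\kappa_k(\omega,\dots,\omega)/k!$ be the associated formal series. We call the indices of a tensor its *legs*. The notation $\kappa(a,\Theta^i,W^j)$ stands for $\kappa_{1+i+j}$ with one leg contracted against the vector $a$, $i$ legs against the matrix $\Theta$, and $j$ legs against $W$. A dot marks legs left free.

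The coefficients of the formal series $e_\omega(x)=\exp(\omega\cdot x-\psi(\omega))$ are the Appell polynomials, which form a basis of the polynomials. We have $\mathbb E\nabla^ae_\omega=\omega^{\otimes a}$ and $\mathbb E[e_\omega e_{\omega'}]=\exp(\psi(\omega+\omega')-\psi(\omega)-\psi(\omega'))$. Comparing coefficients gives the classical diagram formula [GS86]. For polynomials with $\deg Q_1+\deg Q_2\le 2D$,
$$\mathbb E[Q_1Q_2]=\sum_{a,b\ge0}\frac1{a!\,b!}\sum_{\pi}\Big\langle\mathbb E\nabla^aQ_1\otimes\mathbb E\nabla^bQ_2,\ \bigotimes_{\beta\in\pi}\kappa_{|\beta|}\Big\rangle.\tag{2}$$
Here $\pi$ runs over the partitions of the $a+b$ legs in which every block meets both groups.

### 2.2. Incoherence

Splitting the legs of a tensor $T$ into two sets $I,I'$ gives a matrix, called a *flattening*. We denote its operator norm by $\|T\|_{I|I'}$. Let $\|T\|_\flat$ be the maximum of these norms over nonempty $I,I'$.

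**Definition 2.1.** Let $K\ge1$ and $\varepsilon\in(0,1]$. The pair $(x,W_*)$ is *$(K,\varepsilon)$-incoherent* if
$$\|\kappa_k(\theta_1,\dots,\theta_i,\cdot)\|_\flat\le K\varepsilon^i$$
for all $3\le k\le2D$, all $0\le i\le k-2$, and all columns $\theta_1,\dots,\theta_i$ of $W_*$.

**Proposition 2.2.**

*(i) Suppose that $\mathrm{Var}\,Q(x)\le C_P\,\mathbb E|\nabla Q(x)|^2$ for all polynomials $Q$, that $W_*$ is uniformly random, and that $d\ge C$. With probability at least $1-1/d$, the pair $(x,W_*)$ is $\big((C_P\log d)^C,\ d^{-1/4}\big)$-incoherent.*

*(ii) Suppose that the entries of $W_*$ are at most $\varepsilon$ in absolute value and that*
$$\max_{l_1}\sum_{l_2,\dots,l_k}|(\kappa_k)_{l_1\dots l_k}|\le K\qquad(3\le k\le2D).\tag{3}$$
*Then $(x,W_*)$ is $(K,\varepsilon)$-incoherent.*

The proof is in Appendix A.

Every isotropic log-concave law has Poincaré constant $C_P\le C\log d$ [Kla23], which is all we use. See [BKL26, BK26] for dimension-free bounds; cumulants and Appell polynomials are central tools there too.

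Condition (3) is Brillinger's mixing condition [Bri75]. It holds for independent coordinates with bounded moments of order $2D$. It also holds when the dependency graph of such coordinates has bounded degree.

### 2.3. The leap exponent

For a proper subspace $S\subset\mathbb R^q$, let $s(f;S)$ be the least $i\ge1$ such that $\mathbb E_\gamma[\nabla^i_{S^\perp}\nabla_S^kf]\neq0$ for some $k\ge0$. Set
$$s^*=\max_S s(f;S).$$

In [BBP23] the maximum runs only over a flag $S_0\subset S_1\subset\cdots$, where $S_{j+1}$ adds the directions revealed at order $s(f;S_j)$. The two definitions agree. Given $S$, take the last $j$ with $S_j\subset S$. Some nonzero coefficient of order $s(f;S_j)$ in $S_j^\perp$ then involves a direction of $S^\perp$. Splitting its other directions along $S$ and $S^\perp$ gives $s(f;S)\le s(f;S_j)$.

## 3. Convergence of the overparametrized flow

### 3.1. Time complexity

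**Theorem 3.1** (Main result). *There is $C_0=C_0(f,D)$ with the following property. Let $d\ge C_0$, let $(x,W_*)$ be $(K,\varepsilon)$-incoherent, and put $\Lambda=K\log d$. Suppose that*
$$\Lambda^{C_0}(1+\varepsilon^2d)\le r\le d/\Lambda^{C_0}.$$
*With probability at least $1-1/d$ over $W_0$, the flow (1) exists for all time, and for every $\eta\in(0,1)$,*
$$|(I-W_tW_t^\top)W_*|^2\le\eta\qquad\text{for all }\ t\ge C_0\Big[(d/r)^{s^*-1}\log d+\log(1/\eta)\Big].\tag{4}$$

Proposition 2.2 then gives the following.

**Corollary 3.2.** *For $d\ge C$, the conclusion of Theorem 3.1 holds in both cases below.*

*(i) The law of $x$ is log-concave, or more generally has $C_P\le\log^2d$. The matrix $W_*$ lies outside a set of Haar measure at most $1/d$, and $\sqrt d\log^Cd\le r\le d/\log^Cd$.*

*(ii) Condition (3) holds, the entries of $W_*$ are at most $\Lambda/\sqrt d$ in absolute value, and $\Lambda^C\le r\le d/\Lambda^C$.*

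**Remark 3.3** (The time itself is not universal). For Gaussian inputs and $f=\mathrm{He}_s$ with $s\ge2$, one has $\dot G\propto G^s(1-G)$. So (4) is sharp up to the logarithm.

Other laws can be much faster. Take $x$ uniform on $\{\pm1\}^d$, $W_*=d^{-1/2}(1,\dots,1)^\top$ and $f=\mathrm{He}_5$. Then $\mathbb Ef'(u)=-10/d$, and (8) below gives convergence in time $O(d^2\log d)$. At polylogarithmic width, the Gaussian flow needs time $d^{4-o(1)}$.

**Remark 3.4** (Product laws also need extra width). Keep the same $x$ and $W_*$, and take $f=\mathrm{He}_2$, $D=2$, $r=1$. The explained variance is $2(G-1/d)^2/(1-\sum_lW_l^4)$, so the flow cannot cross $G=1/d$. It starts below this level with probability tending to $0.68$ approximately. A similar barrier on the sphere appears in [BPZ23].

### 3.2. Initialization and the Stein defect

Set
$$\sigma=\sqrt{r/d},\qquad\delta^2=\varepsilon/\sigma+\sigma+r^{-1/2}\le3\Lambda^{-C_0/2}.$$
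We write $a\lesssim b$ or $a=\tilde O(b)$ when $|a|\le\Lambda^Cb$, using the operator norm for linear maps. The constant $C_0$ is chosen last, so each $\tilde O(\delta)$ term is as small as we need.

We realize $W_0$ as an orthonormal basis of the range of $Z\in\mathbb R^{d\times r}$, whose entries are independent $\mathcal N(0,1/d)$.

**Lemma 3.5** (Initialization). *With probability at least $1-1/d$, the following hold for $3\le k\le2D$.*

*(i) The singular values of $[\Theta,Z]$ lie in $[1/2,2]$, $\|\Theta^\top Z\|\le2\sigma$, and $\sigma_{\min}(\Theta^\top W_0)\ge\sigma/2$.*

*(ii) $|\kappa_k(\Theta^i,Z,\cdot)|\lesssim\sigma\varepsilon^{i-1}$ for $1\le i<k$.*

*(iii) Every flattening of $\kappa_k(Z,\cdot)$ with a free leg on each side has norm $\lesssim\sigma$.*

*(iv) $|\kappa_k(Zv,Z,b,\cdot)|\lesssim\sigma^2+d^{-1/2}$ for all unit vectors $v,b$.*

The proof is in Appendix A. From now on we work on this event.

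Let $\mathcal E$ be the span of the columns of $\Theta$ and $Z$, and let $N$ be the orthogonal projector onto $\mathcal E^\perp$. The Gaussian flow never leaves $\mathcal E$. The flow (1) may do so, and we measure the departure against the norm
$$\nu(w)=\big(|\Theta^\top w|^2+\sigma^2|w|^2\big)^{1/2}.$$
The *tube* $\mathcal T$ is the set of $W$ such that
$$\sigma_{\min}(M)\ge\sigma/4\qquad\text{and}\qquad|Nw|\le\delta\,\nu(w)\ \text{ for all }w\in\operatorname{span}W.\tag{5}$$
The signal strength and its part outside $\mathcal E$ are
$$B=|P_\perp\Theta F|,\qquad B'=|NP_\perp\Theta F|\le B .$$

**Proposition 3.6** (The defect is dominated by the signal). *On $\mathcal T$ the Gram matrix is invertible, and*
$$\|J\|\lesssim\delta^2B+\delta B',\tag{6}$$
$$|J^\top w|\lesssim\delta B\,\nu(w)\qquad\text{for all }w\in\operatorname{span}W.\tag{7}$$

**Proposition 3.7** (The signal is controlled by the leap). *On $\mathcal T$, we have $B\ge c\,\sigma^{s^*-1}$ if $\lambda_{\min}(G)\le1/2$, and $B^2\ge c\operatorname{tr}(I-G)$ if $\lambda_{\min}(G)\ge1/2$.*

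Both are proved in Appendix C. The factor $\nu(w)$ in (7) protects the overlaps of size $\sigma$ while other directions are being learned.

### 3.3. Proof of Theorem 3.1

The tube is compact, the vector field is smooth near it, and $W_0$ lies in its interior. Consider a time interval, starting at $0$, on which $W_t\in\mathcal T$. We show that both inequalities in (5) hold there with room to spare. It follows that the flow stays in $\mathcal T$ forever. Note that (6) gives $\|J\|\lesssim\delta B$ and $\|P_\perp V\|\le2B$.

**Step 1: the signal is integrable.** The columns $w$ of $WM^+$ satisfy $|\Theta^\top w|=1$ and $|w|\le4/\sigma$, so $\nu(w)\le5$. By (7), $V^\top WM^+=F^\top+\tilde O(\delta B)$. Proposition 1.1 then gives
$$\frac{d}{dt}\log\det G=2\operatorname{tr}(\dot MM^+)=2\langle V,P_\perp\Theta F\rangle+\tilde O(\delta B^2)=2B^2+\tilde O(\delta B^2)\ge B^2.\tag{8}$$
Since $\det G\le1$ and $\det G_0\ge(\sigma^2/4)^q$,
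$$\int B^2\,dt\le q\log d.\tag{9}$$

**Step 2: no overlap collapses.** The function $\lambda=\sigma_{\min}(M)$ is Lipschitz in time. Let $a,v$ be unit vectors with $Mv=\lambda a$ and $M^\top a=\lambda v$. At almost every time,
$$\dot\lambda=a^\top\dot Mv=\big((1-\lambda^2)F^\top a+J^\top P_\perp\Theta a\big)\cdot\big(\lambda F^\top a+J^\top Wv\big).$$
When $\lambda\le\sigma$, we have $\nu(Wv)\le2\sigma$ and $|F^\top a|\le2B$. The term quadratic in $F$ is nonnegative, so $\dot\lambda\ge-\tilde O(\delta\sigma B^2)$. By (9), $\lambda\ge\sigma/2-\tilde O(\delta\sigma)\ge\sigma/3$.

**Step 3: the accumulated defect is of second order.** Let $X=NP\Theta=-NP_\perp\Theta$. Then $X_0=0$, $\|X\|\le2\delta$ and $B'=|XF|$. From $\dot P=P_\perp VV^\top P+PVV^\top P_\perp$ we get
$$\tfrac12\tfrac{d}{dt}|X|^2=\langle NP_\perp V,\ X\Theta^\top PV\rangle+\langle NPV,\ X\Theta^\top P_\perp V\rangle .$$
Up to errors $\tilde O(\delta B)$, these four maps are, in order, $-XF$, $XF$, $XF$ and $0$. The second and fourth have rank at most $q$. Therefore
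$$\tfrac12\tfrac{d}{dt}|X|^2\le-B'^2+\tilde O\big(\delta B(B'+\delta B)\big)\le-\tfrac12B'^2+\tilde O(\delta^2B^2).$$
Integrating and using (9) gives $\int B'^2dt\lesssim\delta^2$. By (6),
$$\int\|J\|^2\,dt\lesssim\delta^4.\tag{10}$$

**Step 4: the subspace stays close to $\mathcal E$.** By Proposition 1.1, the linear equation $\dot w=VV^\top w$ transports $\operatorname{span}W_t$. Fix a time $t_1$ and a vector $w_{t_1}\in\operatorname{span}W_{t_1}$. Solve this equation backwards and put $\xi=V^\top w$. The norm $|w|$ is nondecreasing, and
$$\tfrac{d}{dt}|\Theta^\top w|^2=2\,\xi\cdot\big(\xi-J^\top(I-\Theta\Theta^\top)w\big).$$
By (6) and (7), $|J^\top(I-\Theta\Theta^\top)w|\lesssim\delta B\nu(w)$. Hence
$$\tfrac{d}{dt}\nu(w)^2\ge|\xi|^2-\tilde O(\delta^2B^2)\,\nu(w)^2 .$$
By (9) the integrating factor is at most $2$, so $\int_0^{t_1}|\xi|^2dt\le2\nu(w_{t_1})^2$.

Now $Nw_0=0$ and $N\dot w=NJ\xi$. The Cauchy–Schwarz inequality and (10) give $|Nw_{t_1}|\lesssim\delta^2\nu(w_{t_1})$. In particular $|Nw_{t_1}|\le\frac\delta2\nu(w_{t_1})$. Thus the flow never leaves $\mathcal T$.

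**Step 5: convergence.** Let $\Phi=-\log\det G$, so that $\Phi_0\le q\log d$. We always have $\operatorname{tr}(I-G)\le\Phi$, and $\Phi\le2\operatorname{tr}(I-G)$ when $G\succeq I/2$.

By (8) and Proposition 3.7, $\dot\Phi\le-c\,\sigma^{2(s^*-1)}$ as long as $\Phi\ge\log2$. Afterwards $G\succeq I/2$ and $\dot\Phi\le-c\,\Phi$. Since $|P_\perp\Theta|^2=\operatorname{tr}(I-G)$, this proves (4). ∎

## 4. A failure case: narrow flows are trapped

**Theorem 4.1.** *Let $s\ge6$ be even, $D\ge s$, $f=\mathrm{He}_s$ and $\eta>0$. There is $c=c(s,D,\eta)\in(0,1)$ such that, for all large $d$, some isotropic, rotation-invariant, log-concave law $\mu$ with $|d\mu/d\gamma-1|\le\eta$ has the following property. For every unit vector $W_*$ and every width $r$, with probability at least $1-2r/(c\,d^{1/2-1/s})$,*
$$|W_t^\top W_*|^2<c\,d^{-1/2-1/s}\qquad\text{for all }t\ge0 .$$

Corollary 3.2(i) applies to the same law and link. Widening the student therefore takes the success probability from $o(1)$ to $1-o(1)$.

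*Proof.* Write $s=2k$, $g_1=c\,d^{-1/2-1/s}$ and $a=g_1^k$. Define
$$b_{k-1}=-g_1^{k-1},\qquad b_{k+1}=2a,\qquad b_j=0\ \text{ for all other }0\le j\le D .$$
Then $|b_j|\le2c\,d^{-j/2}$ and $b_0=b_1=0$.

**The law.** The radial polynomials $\mathcal L_j=\Delta^j\gamma/\gamma$ satisfy $\mathbb E_\gamma[\mathcal L_jQ]=\mathbb E_\gamma\Delta^jQ$. They are orthogonal, and $\mathbb E_\gamma\mathcal L_j^2=\Delta^j|x|^{2j}\asymp d^j$. After normalization they are the orthonormal polynomials $P_j$ of the variable $\xi=(|x|^2-d)/\sqrt{2d}$, which tends to $\mathcal N(0,1)$ with all its moments.

Fix a smooth bump $\vartheta\ge0$ supported in $[-1,1]$. The matrix $(\mathbb E_\gamma[\vartheta P_iP_j])_{i,j\le D}$ tends to a positive definite limit. Hence some combination $\chi=\vartheta\sum_{j\le D}c_jP_j$ satisfies
$$\mathbb E_\gamma[\chi(\xi)\mathcal L_j]=b_j\,\mathbb E_\gamma\mathcal L_j^2\quad(j\le D),\qquad\|\chi\|_{C^2}=O(c).$$
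Let $\mu=(1+\chi(\xi))\gamma$. Averaging $Q$ over rotations gives
$$\mathbb E_\mu Q=\mathbb E_\gamma Q+\sum_jb_j\,\mathbb E_\gamma\Delta^jQ\qquad(\deg Q\le2D).\tag{11}$$
For small $c$, the measure $\mu$ is thus an isotropic probability measure with the required density bound. On the support of $\chi$, both $\nabla\xi$ and $\nabla^2\xi$ are bounded. So the Hessian of $\log(1+\chi(\xi))$ is $O(c)$, and $\mu$ is log-concave.

**The loss.** We may assume $r\le\sqrt d$, since the claim is empty otherwise. After rescaling time, we may also take $y=\mathrm{He}_s(u)/s!$. Put $m=W^\top W_*$ and $g=|m|^2$.

Let $T$ be the vector of correlations of $y$ with the orthonormal Hermite basis of $\mathcal P_D$, and let $\Gamma$ be the Gram matrix of this basis, both under $\mu$. Then
$$2L=\mathbb E_\mu y^2-\Psi,\qquad\Psi=\langle T,\Gamma^{-1}T\rangle .$$
By rotation invariance, $\Gamma$ does not depend on $W$, and $\Psi$ depends only on $g$.

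In dimension $r$, the Cauchy–Schwarz inequality and Gaussian hypercontractivity give $|\mathbb E_\gamma\Delta^j(\varphi^2)|\le Cr^{j/2}\,\mathbb E_\gamma\varphi^2$. So (11) yields
$$\sqrt r\,\|\Gamma-I\|\le C\sum_j|b_j|\,r^{(j+1)/2}=O(d^{(2-k)/4})=o(1).\tag{12}$$

Identify $T$ with its generating polynomial in $\zeta\in\mathbb R^r$. Under this identification the monomials are orthogonal and $|\zeta^\alpha|^2=\alpha!$. Put $l=m\cdot\zeta$ and $R=\zeta\cdot\zeta$. By (11), $T$ is the truncation to degree $D$ of the coefficient of $\tau^{2k}$ in
$$e^{\tau l}\Big(1+\sum_jb_j(\tau^2+2\tau l+R)^j\Big).$$

In the $j$-th term, choosing $i$ factors $2\tau l$ and $i'$ factors $R$ produces a multiple of $l^{2n}R^{i'}$ with $n=k-j+i+i'$. This polynomial has norm $O(g^nr^{i'/2})$. Since $g_1r\to0$, we obtain, uniformly over $g\le g_1$,
$$T=T_0+T_1,\qquad T_0=2(k+1)\,aR,\qquad T_1=-\tfrac12g_1^{k-1}l^2+\frac{l^{2k}}{(2k)!}+o(a).$$
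In particular $|T_1|\le0.8a$ for large $d$.

**The barrier.** The quadratic part of $T_1$ is $(-\frac12g_1^{k-1}+O(a))\,l^2$, and $\langle R,l^2\rangle=2g$. Hence
$$2\langle T_0,T_1\rangle=-4(k+1)\,a^2g/g_1+o(a^2).$$
Since $|T_0|=O(a\sqrt r)$, (12) gives $\langle T_0,(\Gamma^{-1}-I)T_1\rangle=o(a^2)$. Therefore, for large $d$,
$$\big|\Psi(g)-\Psi(0)+4(k+1)\,a^2g/g_1\big|\le a^2\qquad(0\le g\le g_1).$$
It follows that $\Psi(g)>\Psi(g_1)$ whenever $g\le g_1/2$.

The flow never decreases $\Psi$. A trajectory that starts below $g_1/2$ thus never reaches $g_1$. At initialization $\mathbb Eg=r/d$, and Markov's inequality concludes the proof. ∎

## 5. Conclusions

**Summary.** At minimal width, an arbitrarily small relative change of the Gaussian density can destroy the convergence of the two-timescale flow. Overparametrization restores the Gaussian time bound. The width required is $d^{1/2+o(1)}$ over the class of log-concave laws, and at most polylogarithmic under weak dependence.

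**Limitations and Future Work.** Our results concern the population flow and give no sample complexity bound. The link is a polynomial that the student can represent, whereas [BBP23] allows Sobolev links. Hidden subspaces aligned with strongly non-Gaussian directions are not covered. Finally, the exponent $1/2$ is optimal over all links, but for the fixed link $\mathrm{He}_s$ a gap of order $d^{1/s}$ remains.

## Organization of the Appendix

Appendix A contains the probabilistic estimates. Appendix B bounds the cumulants on the tube. Appendix C proves the two propositions used in Section 3.3.

## Appendix A. Random contractions: proofs of Proposition 2.2 and Lemma 3.5

We use the following bound [Tro15, Theorem 4.1.1]. For fixed $d_1\times d_2$ matrices $A_l$ and independent standard Gaussians $g_l$,
$$\mathbb P\Big(\big\|\textstyle\sum g_lA_l\big\|\ge t\Big)\le(d_1+d_2)\,e^{-t^2/2v},\qquad v=\big\|\textstyle\sum A_lA_l^\top\big\|\vee\big\|\textstyle\sum A_l^\top A_l\big\|.$$

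Let $T$ be a tensor with at most $2D$ legs, each of dimension at most $d$. Split the legs other than the first into two sets $I,I'$. Let $Z$ be a $d\times r$ matrix with independent $\mathcal N(0,1/d)$ entries, where $1\le r\le d$. Computing the two variances gives, for $p=\lceil2\log d\rceil$,
$$\big(\mathbb E\|T(Z,\cdot)\|^p_{1I|I'}\big)^{1/p}\le C\sqrt{\log d}\,\Big(\sqrt{r/d}\;\|T\|_{1I|I'}+d^{-1/2}\|T\|_{I|1I'}\Big).\tag{13}$$
We iterate this inequality, in the manner of [HP93]. By Markov's inequality, an $L^p$ bound holds up to a factor $e$ with probability at least $1-d^{-2}$. Only a bounded number of such events occur below.

We also use Gaussian decoupling. Let $g_1,\dots,g_j$ be i.i.d. centered Gaussian vectors and let $g=j^{-1/2}\sum g_l$. Then the $j$-th Wick power of $g$ equals $j^{j/2}\,\mathbb E[g_1\otimes\dots\otimes g_j\mid g]$. By Jensen's inequality, Wick powers may thus be replaced by products of independent copies in $L^p$ bounds.

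*Proof of Proposition 2.2.* For (ii), every row and every column of a flattening of $\kappa_k(\theta_1,\dots,\theta_i,\cdot)$ has $\ell_1$ norm at most $K\varepsilon^i$. Schur's test gives the claim.

For (i), let $S$ be a symmetric tensor of order $a\ge1$. Let $Q_S$ be the polynomial with $\mathbb E\nabla^aQ_S=a!\,S$ and $\mathbb E\nabla^jQ_S=0$ for $j\ne a$. Applying the Poincaré inequality $a$ times gives $\mathbb EQ_S^2\le C_P^a\,(a!)^2|S|^2$.

By (2), $\mathbb E[Q_SQ_{S'}]$ equals $\langle\kappa,S\otimes S'\rangle$ plus tensor products of flattenings of lower order. By induction on $k$, we get $\|\kappa_k\|_\flat\le C\,C_P^{k/2}$.

With probability $1-e^{-cd}$, the columns of $W_*$ are combinations, with bounded coefficients, of $q$ independent $\mathcal N(0,I/d)$ vectors. By polarization, it suffices to bound $\kappa_k(g^{\otimes i},\cdot)$ for one such vector $g$.

Expand $g^{\otimes i}$ into products of Wick powers and factors $I/d$. Each factor $I/d$ uses two legs and multiplies the bound on $\|\cdot\|_\flat$ by $|I/d|=d^{-1/2}$. By decoupling and (13) with $r=1$, each remaining leg multiplies it by $C\sqrt{\log d/d}$. Every leg thus gains at least $d^{-1/4}$, up to logarithms. ∎

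*Proof of Lemma 3.5.* Part (i) follows from the standard singular value bounds for the Gaussian matrices $Z$ and $\Theta^\top Z$. They fail with probability $Ce^{-cr}$.

Using one $\Theta$ leg as the row index of a flattening gives
$$|\kappa_k(\Theta^i,\cdot)|\lesssim\varepsilon^{i-1}\qquad(1\le i<k).\tag{14}$$
Part (ii) is then (13) with $I'=\emptyset$. Part (iii) is (13) with $I,I'$ nonempty.

For (iv), the mean is $v\otimes\kappa_k(I/d,b,\cdot)$, which has norm at most $Kd^{-1/2}$. Decouple the centered part into $\kappa_k(Z_1,Z_2,\cdot)$. We bound its flattening $12I|3$, where leg $3$ is the one that receives $b$. Applying (13) to $Z_1$ gives, up to logarithms,
$$\sigma\|\kappa_k(\cdot,Z_2,\cdot)\|_{12I|3}+d^{-1/2}\|\kappa_k(\cdot,Z_2,\cdot)\|_{2I|13}.$$
The first norm is $\lesssim\sigma$ in $L^p$, by (13) again. The second is at most $K\|Z_2\|$. ∎

## Appendix B. Cumulants on the tube

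Let $W\in\mathcal T$. By Lemma 3.5(i), each $w\in\operatorname{span}W$ can be written $w=Zv+\Theta a+Nw$ with $|v|,|a|\le2|w|$. Moreover $a=\Theta^\top w-\Theta^\top Zv$, so $|a|\le5\nu(w)$. This gives three decompositions:
$$w=Zv+w',\qquad|w'|\le6\nu(w);\tag{15}$$
$$W=ZR+\Theta A+NW,\qquad\|R\|,\|A\|\le2,\quad\|NW\|\le2\delta;\tag{16}$$
$$W=ZR+W'+W'',\qquad\operatorname{rank}W'\le q,\quad\|W'\|\le C,\quad\|W''\|\le6\sigma.\tag{17}$$
For (17), split $W-ZR$ along the row space of $M$ and its orthogonal complement.

**Lemma B.1.** *Let $a,b\in\mathbb R^d$ be unit vectors and let $w\in\operatorname{span}W$. The following bounds hold for cumulants of order between $3$ and $2D$.*

| | Bound | Range |
|---|---|---|
| (a) | $\lVert\kappa(W^j)\rVert_\flat\lesssim\delta$ | $j\ge3$ |
| (b) | $\lvert\kappa(a,b,\Theta^i,W^j)\rvert\lesssim\delta\sigma^i$, and $\lesssim\delta^2\sigma^i$ if $b\in\mathcal E$ | $i+j\ge1$ |
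| (c) | $\lvert\kappa(a,\Theta^i,W^j)\rvert\lesssim\delta^2\sigma^i$ | $j\ge1,\ i+j\ge2$ |
| (d) | $\lvert\kappa(\Theta^i,W^j)\rvert\lesssim\sigma^i$ | $i\ge1,\ j\ge2$ |
| (e) | $\lvert\kappa(w,\Theta^i,W^j)\rvert\lesssim\delta\sigma^{i-1}\nu(w)$ | $i\ge1,\ i+j\ge2$ |
| (f) | $\lvert\kappa(w,b,\Theta^i,W^j)\rvert\lesssim\delta\,\nu(w)$ | $i+j\ge1$ |
| (g) | $\lvert\kappa(w,W^j)\rvert\lesssim\nu(w)$ | $j\ge2$ |

*Proof.* We have $\sigma\le\delta^2$, $\ \varepsilon\le\delta^2\sigma$, $\ d^{-1/2}\le\delta^2\sigma$ and $\sigma|w|\le\nu(w)$.

Consider a flattening that keeps another leg on each side. In it, $i$ legs $\Theta$ cost a factor $\varepsilon^i$ by incoherence, and a leg $Z$ costs $\sigma$ by Lemma 3.5(iii). Any matrix costs at most its operator norm. By (16), a leg $W$ therefore costs $\delta$. Also, $|T(a,\cdot)|$ is at most the norm of the flattening of $T$ that isolates $a$.

(a) One side of the flattening has two legs $W$, and one of them costs $\delta$.

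(b) Isolate $a$. If $i\ge1$, the $\Theta$ legs cost $\varepsilon^i\le\delta^2\sigma^i$. If $i=0$, a leg $W$ costs $\delta$. If moreover $b\in\mathcal E$, expand $b$ along $Z$ and $\Theta$; this leg then costs $\delta^2$.

(c) Isolate $a$. If $i\ge1$, the $\Theta$ legs cost $\varepsilon^i$. If $i=0$, expand two legs $W$ by (16). Each resulting term has a leg $Z$, a leg $\Theta$, or two legs $NW$.

(d) Expand one leg by (17). The terms with $Z$ and $W''$ are $\lesssim\sigma\varepsilon^{i-1}$, by Lemma 3.5(ii) and (14). The term with $W'$ is a sum of at most $q$ terms of type (c).

(e) For $j\ge1$, use (c). For $j=0$, combining (15), Lemma 3.5(ii) and (14) gives the bound $\varepsilon^{i-1}\nu(w)$, and here $i\ge2$.

(f) For $i\ge1$, use (b). For $i=0$, split $w$ by (15) and apply (b) to $w'$. In the part with $Zv$, expand one leg $W$ by (16). The term with $\Theta$ costs $\varepsilon|w|$. The term with $NW$ costs $\delta\sigma|w|$, on isolating $b$. The term with $Z$ costs $\delta^2\sigma|w|$, by Lemma 3.5(iv).

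(g) Isolate $w$ and expand one leg by (17). The terms with $Z$ and $W''$ cost $\sigma|w|$. The term with $W'$ is covered by (f). ∎

Now apply (2) to the vector $z$, with $Q_1=Q_2=\varphi\in\mathcal P_D$. The partitions into pairs contribute $\sum_k|\mathbb E\nabla^k\varphi|^2/k!$. Every other partition has a block bounded by (a). Hence
$$\|\varphi\|^2=(1+\tilde O(\delta))\sum_k|\mathbb E\nabla^k\varphi|^2/k!\,.\tag{18}$$
In particular, the Gram matrix is invertible on $\mathcal T$, and $\|\nabla^j\varphi\|\le C\|\varphi\|$ in $L^2$.

## Appendix C. The Stein defect: proofs of Propositions 3.6 and 3.7

Fix $W\in\mathcal T$. Time plays no role in this appendix, and $t=(t_1,\dots,t_q)$ denotes formal variables.

### C.1. The target as a formal exponential tilt

Let $\mathcal R$ be the algebra of polynomials in $t$, modulo the monomials of degree greater than $D$. For $\omega\in\mathcal R^d$ without constant term, $e_\omega(x)$ is a polynomial of degree at most $D$ with coefficients in $\mathcal R$. It satisfies $\nabla e_\omega=\omega\,e_\omega$.

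Put $E_\omega\varphi=\mathbb E[e_\omega(x)\varphi(z)]$. Grouping the legs $\omega$ by blocks in (2) gives
$$E_\omega\varphi=\sum_k\frac1{k!}\sum_{\pi}\Big\langle\mathbb E\nabla^k\varphi,\ \bigotimes_{\beta\in\pi}m_{|\beta|}(\omega)\Big\rangle,\qquad m_j(\omega)=\sum_{i=1}^D\frac{\kappa(\omega^i,W^j)}{i!},\tag{19}$$
where $\pi$ runs over all partitions of $\{1,\dots,k\}$.

From now on $\omega=\Theta t$. Define a linear form $\ell$ on $\mathcal R$ by $\ell(t^\alpha)=\mathbb E\,\partial^\alpha f(u)$. Expanding $f$ in the Appell polynomials of $u$ gives
$$y=\ell(e_\omega),\qquad F\varphi=\ell(t\,E_\omega\varphi).$$
The tilted mean of $z$ is
$$m:=m_1(\omega)=M^\top t+\sum_{i\ge2}\kappa(\omega^i,W)/i!\,.\tag{20}$$
The nonlinear terms in (20) need not be negligible. We therefore measure everything in powers of $m$ itself.

### C.2. Two norms

Let $v_1,\dots,v_n$ be an orthonormal basis of the span of the coefficients of $m$, so that $n\le\dim\mathcal R$. Write $m^\alpha=\prod_l(v_l\cdot m)^{\alpha_l}$. For $g\in\mathcal R\otimes H$, with $H$ a Euclidean space, set
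$$\|g\|_{\mathcal R}=\inf\Big\{\sum_\alpha|c_\alpha|\ :\ g=\sum_\alpha c_\alpha m^\alpha,\ c_\alpha\in H\Big\},\qquad[g]=\max_\alpha|\ell(g\,m^\alpha)| .$$
Clearly $|\ell(g)|\le[g]$ and $\|m\|_{\mathcal R}\le C$. For a multilinear map $T$, expanding its arguments gives
$$\|T(g_1,\dots,g_k)\|_{\mathcal R}\le\|T\|\prod_i\|g_i\|_{\mathcal R},\qquad[T(g_1,\dots,g_k)]\le\|T\|\,[g_1]\prod_{i>1}\|g_i\|_{\mathcal R}.\tag{21}$$

We use the following fixed-point fact twice. Suppose that $g_0$ has no constant term, that $\|g_0\|_{\mathcal R}\le C$, and that $\|T_i\|\le1$. Then the equation $g=g_0+\sum_{i=2}^DT_i(g,\dots,g)$ has a unique solution without constant term, and $\|g\|_{\mathcal R}\le C'$. Indeed, each iteration from $0$ fixes one more degree, so $D$ iterations suffice.

**Lemma C.1.** *We have $\|t\|_{\mathcal R}\le C/\sigma$. Moreover $[At]\le C\|AF\|$ for every matrix $A$ with $q$ columns.*

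*Proof.* Multiplying (20) by $\sigma(M^+)^\top$ gives
$$\sigma t=\sigma(M^+)^\top m-\sum_{i\ge2}\sigma^{1-i}\,\kappa\big((\Theta\sigma t)^i,WM^+\big)/i!\,.$$
Here $\|\sigma M^+\|\le4$, and the columns of $WM^+$ have $\nu\le5$. By Lemma B.1(e), the multilinear maps applied to $\sigma t$ have norm $\tilde O(\delta)$. The fixed-point fact gives the first claim.

For $|\alpha|\le D-1$, let $\varphi_\alpha$ be the Appell polynomial of $(v_l\cdot z)_l$ with index $\alpha$. By (18), $\|\varphi_\alpha\|\le C$. By (19), each term of $E_\omega\varphi_\alpha-m^\alpha$ contains a factor $m_j(\omega)$ with $j\ge2$, contracted against some of the $v_l$. By Lemma B.1(c) and the first claim, such a factor has $\mathcal R$-norm $\tilde O(\delta^2)$. Therefore
$$|\ell(At\,m^\alpha)|\le|AF\varphi_\alpha|+\tilde O(\delta^2)\,[At].$$
For $|\alpha|\ge D$ the left side vanishes. Take the maximum over $\alpha$ and absorb the last term. ∎

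### C.3. An approximate link

We now find a tilt inside $\operatorname{span}W$ that gives $z$ the same mean as $\omega$ does. Matching means by a tilt is the device behind saddlepoint approximations [Dan54].

By Lemma B.1(a) and the fixed-point fact, the equation $\tau=m-\sum_{i\ge2}\kappa((W\tau)^i,W)/i!$ has a solution with $\|\tau\|_{\mathcal R}\le C$. Put
$$\omega'=W\tau,\qquad h=\omega-\omega',\qquad p_1=p-\ell(e_{\omega'}).$$
Then $m_1(\omega')=m$. Since $\ell(e_{\omega'})$ is a polynomial in $z$, we have $p_1\in\mathcal P_D$, and
$$\rho=\ell(e_\omega-e_{\omega'})-p_1(z).\tag{22}$$

**Lemma C.2.** *We have $[h]\lesssim B$, $\ [Nh]\lesssim B'+\delta^2B$ and $\|p_1\|\lesssim\delta^2B$. Every tensor-valued polynomial $\varphi$ of degree at most $D$ satisfies*
$$\|E_\omega\varphi\|_{\mathcal R}\lesssim\|\varphi\|,\qquad[E_\omega\varphi-E_{\omega'}\varphi]\lesssim\delta^2B\,\|\varphi\| .$$

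*Proof.* Telescoping writes $m_j(\omega)-m_j(\omega')$ as a combination of terms $\kappa(h,\omega^k,\omega'^{\,i-1-k},W^j)$. Those of order at least three have $[\,\cdot\,]\lesssim\delta^2[h]$, by Lemma B.1(c), Lemma C.1 and (21).

For $j=1$ the difference is zero and its remaining term is $W^\top h$. Hence $[W^\top h]\lesssim\delta^2[h]$. On the other hand $P_\perp h=P_\perp\Theta t$, so Lemma C.1 gives $[P_\perp h]\le CB$ and $[NP_\perp h]\le CB'$. The bounds on $[h]$ and $[Nh]$ follow.

We now know that $[m_j(\omega)-m_j(\omega')]\lesssim\delta^2B$ for all $j$. By Lemma B.1(d) and (a), all the $m_j(\omega)$ and $m_j(\omega')$ have $\mathcal R$-norm $\lesssim1$. Inserting these bounds and (18) into (19) gives the two displayed inequalities.

Finally, the normal equations and (22) give $\|p_1\|^2=\ell(E_\omega p_1-E_{\omega'}p_1)\lesssim\delta^2B\|p_1\|$. ∎

### C.4. Proof of Proposition 3.6

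Fix $\varphi\in\mathcal P_{D-1}$ with $\|\varphi\|=1$, and a unit vector $a$. Apply (2) with $Q_1=a\cdot x$ and $Q_2=\rho\,\varphi(z)$, and use Leibniz's rule:
$$\mathbb E[(a\cdot x)\rho\varphi]=\sum_{i+j\ge1}\frac1{i!\,j!}\big\langle\kappa_{1+i+j}(a,\cdot,W^j),\ \mathbb E[\nabla^i\rho\otimes\nabla^j\varphi]\big\rangle .$$
The terms with $i=0$ vanish by the normal equations. The term $(i,j)=(1,0)$ is $\mathbb E[\partial_a\rho\,\varphi]$. So $a\cdot J\varphi$ is the sum of the terms with $i\ge1$ and $i+j\ge2$.

By (22), each of these inner products equals $\mathrm I+\mathrm{II}-\mathrm{III}$, where
$$\begin{aligned}\mathrm I&=\ell\,\big\langle\kappa(a,\omega^i,W^j)-\kappa(a,\omega'^{\,i},W^j),\ E_\omega\nabla^j\varphi\big\rangle,\\ \mathrm{II}&=\ell\,\big\langle\kappa(a,\omega'^{\,i},W^j),\ E_\omega\nabla^j\varphi-E_{\omega'}\nabla^j\varphi\big\rangle,\\ \mathrm{III}&=\big\langle\kappa(a,W^{i+j}),\ \mathbb E[\nabla^ip_1\otimes\nabla^j\varphi]\big\rangle .\end{aligned}$$

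**Terms II and III.** Lemma C.2 and (21) give $|\mathrm{II}|+|\mathrm{III}|\lesssim\delta^2B\,|\kappa(a,W^{i+j})|$. This is always $\lesssim\delta^2B$. When $a\in\operatorname{span}W$, it is $\lesssim\delta^2B\,\nu(a)$ by Lemma B.1(g).

**Term I, for general $a$.** Telescope the difference into terms $\kappa(a,h,\omega^k,\omega'^{\,i-1-k},W^j)$, and split $h=(I-N)h+Nh$. The factor $\sigma^k$ in Lemma B.1(b) cancels $\|t\|_{\mathcal R}^k$. By (21) and Lemma C.2,
$$|\mathrm I|\lesssim\delta^2[h]+\delta[Nh]\lesssim\delta^2B+\delta B'.$$
This proves (6).

**Term I, for $a\in\operatorname{span}W$.** We pass from $\omega$ to $\omega'$ through $\omega''=\Theta M\tau$. The two increments are
$$\omega-\omega''=\Theta(\Theta^\top h),\qquad\omega''-\omega'=(I-\Theta\Theta^\top)h .$$

In the first telescoping sum, all $i$ legs are $\Theta$ legs. One carries $\Theta^\top h$, and the others carry $t$ or $M\tau$, whose $\mathcal R$-norms are at most $C/\sigma$. By Lemma B.1(e), the contribution is $\lesssim\delta\,\nu(a)[h]$.

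In the second sum, one leg carries $(I-\Theta\Theta^\top)h$. The others carry $\Theta M\tau$ or $W\tau$, and $\|\tau\|_{\mathcal R}\le C$. By Lemma B.1(f), the contribution is again $\lesssim\delta\,\nu(a)[h]$.

Since $[h]\lesssim B$, this proves (7). ∎

### C.5. Proof of Proposition 3.7

By Lemma C.1 and (21), for $1\le i\le s^*$ and $0\le k\le D$,
$$\big|\ell\big(P_\perp\Theta t\otimes t^{\otimes(i-1)}\otimes m^{\otimes k}\big)\big|\le CB\,\sigma^{1-i}.\tag{23}$$

The coefficients of $m-M^\top t$ are $\tilde O(\varepsilon)$ by (14). The cumulants of $u$ of order at least three are also $\tilde O(\varepsilon)$, so $\ell(t^\alpha)=\mathbb E_\gamma\partial^\alpha f+\tilde O(\varepsilon)$. The left side of (23) therefore equals $H_{i,k}(G)+\tilde O(\varepsilon)$, where
$$H_{i,k}(G)=\Big|\big((I-G)^{1/2}\otimes I^{\otimes(i-1)}\otimes(G^{1/2})^{\otimes k}\big)\,\mathbb E_\gamma\nabla^{i+k}f\Big| .$$

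We claim that $\max_{i,k}H_{i,k}$ is positive on the compact set $\{0\preceq G\preceq I,\ \lambda_{\min}(G)\le1/2\}$.

- If $G$ is singular with range $S$, then $H_{i,k}(G)>0$ for $i=s(f;S)\le s^*$ and some $k$.
- If $G$ is invertible, let $a$ be an eigenvector for its smallest eigenvalue. If all $H_{1,k}(G)$ vanished, we would have $\mathbb E_\gamma\nabla^k\partial_af=0$ for all $k$. This would force $\partial_af=0$, which is excluded.

By continuity, the maximum is at least some $c>0$ on this set. Then (23) gives $B\ge c\,\sigma^{s^*-1}$.

Suppose now that $G\succeq I/2$, and let $a\in\mathbb R^q$ be a unit vector. Lemma C.1 and the same comparison give
$$C|F^\top a|\ge\max_k\big|\ell\big((a\cdot t)\,m^{\otimes k}\big)\big|\ge2^{-D/2}\max_k|\mathbb E_\gamma\nabla^k\partial_af|-\tilde O(\varepsilon)\ge c .$$
Thus $FF^\top\succeq cI$, and $B^2=\operatorname{tr}\big((I-G)FF^\top\big)\ge c\operatorname{tr}(I-G)$. ∎
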